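# Assessing approximate normality by impartial trimming, for an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical trimmed $L_2$-Wasserstein distance to normality is known to be asymptotically normal if the parent distribution has $4+\delta$ moments, a regular density and a unique optimal trimming. We find its limit law at rate $\sqrt n$ for every distribution on the line and every trimming level $\alpha\in(0,1)$. If the support is an interval and the distance is positive, the limit is centered normal exactly when the optimal trimming is unique. If the distance is zero and every optimal fit is exact on more than a fraction $1-\alpha$ of the quantiles, we find the limit law at rate $n$. We also construct an upper confidence bound for the distance that is valid for every sample size and every distribution. It is asymptotically exact whenever the support is an interval and the distance is positive.

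*Key words:* Impartial trimming, Wasserstein distance, Model validation, Limit laws, Finite sample inference.

## 1 Introduction.

A model can describe most of a population well and still be rejected by any large sample. Trimming makes "most" precise: a fraction $\alpha$ of the mass is discarded before the fit is measured. Munk and Czado (1998) did this for the Wasserstein distance by removing fixed tails. In the impartial trimming of Rousseeuw (1985) and Gordaliza (1991), the data decide what is removed. Alvarez-Esteban et al. (2008) used that principle to compare a sample with a given distribution.

The work closest to ours is Alvarez-Esteban et al. (2010), where the normal family takes the place of the given distribution. Their Theorem 2.1 is a central limit theorem for the resulting *trimmed distance to normality*. It requires a moment of order $4+\delta$, a continuously differentiable density satisfying a Csörgő–Révész condition, and a unique optimal trimming. These hypotheses exclude heavy tails, rounded data and, as we shall see, some mixtures of two normal laws. Moreover, the limit degenerates when the distance is zero, and the resulting test is justified only asymptotically, one distribution at a time.

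Later results on related statistics do not remove these limitations. For the untrimmed quadratic cost, the central limit theorem of del Barrio, Gordaliza and Loubes (2019) uses fourth moments, and further conditions are imposed to center at the population value; see the survey by del Barrio et al. (2025). Hundrieser et al. (2023) treat transportation costs minimized over a parameter, on compact spaces and with unique dual potentials. The limit theorem for a trimmed Kolmogorov distance in del Barrio, Inouzhe and Matrán (2019) concerns a fixed model and assumes a regular density. Our statistic is a minimax value, but the general theory of such values relies on convexity and concavity (Shapiro, 2008) or on restrictions on the solution sets (Meitz, 2021). Neither is available here.

In this paper we show that a limit law exists with no hypothesis on the parent distribution and with no exceptional trimming levels. Two observations make this possible. First, the sampling error can be transferred from the unknown quantile function to the normal one, which is smooth. Second, optimality of the location and scale rules out the ties among residuals that would make the trimmed set ambiguous. The argument also controls the statistic along arbitrary weakly convergent sequences of distributions. This leads to a test with guaranteed level in finite samples which agrees to first order with the usual normal test under the hypotheses of the earlier theorem, provided the distance is positive. We treat the case of zero distance as well, apart from a boundary situation described after Theorem 2.2.

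Several of our tools are classical. Expanding a known score function against a weighted empirical process is the method of Chernoff and Savage (1958) and Pyke and Shorack (1968) for rank statistics. The dual formula for a trimmed mean is that of Rockafellar and Uryasev (2000). Bounding an optimal value through primal and dual solutions is standard, and is used for transportation costs by Hundrieser et al. (2023).

Section 2 contains the definitions, the limit theorems and their use in testing. Section 3 gives three examples, and the proofs are collected in the Appendix.

## 2 Trimmed fit to normality for arbitrary distributions.

### 2.1 Optimal fits and optimal trimmings.

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. Let $X_1,\dots,X_n$ be i.i.d. with law $P$, distribution function $F$ and quantile function $q=F^{-1}$. The empirical versions are $P_n$ and $F_n$. We write $|A|$ for Lebesgue measure. Unless otherwise indicated, integrals and variances of functions refer to Lebesgue measure on $(0,1)$.

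Let $\mathcal C_\alpha$ be the class of absolutely continuous $h:[0,1]\to[0,1]$ with $h(0)=0$, $h(1)=1$ and $0\le h'\le1/\beta$. Let $P_h$ have distribution function $h\circ F$. With $\mathcal N$ the normal family, the squared trimmed distance to normality and its estimator are
$$\tau(P)=\inf_{h\in\mathcal C_\alpha,\,Q\in\mathcal N}\mathcal W_2^2(P_h,Q_h),\qquad T_n=\tau(P_n).$$
These are $\tau_\alpha(P,\mathcal N)$ and $T_{n,\alpha}$ in Alvarez-Esteban et al. (2010). The uniqueness assumption of that paper is
$$h\mapsto\inf_{Q\in\mathcal N}\mathcal W_2^2(P_h,Q_h)\ \text{ has exactly one minimizer in }\mathcal C_\alpha.\tag{U}$$

Put $z=\Phi^{-1}$ and $\Theta=\mathbb R\times[0,\infty)$. For $\theta=(\mu,\sigma)\in\mathbb R^2$ let $g_\theta=\mu+\sigma z$ and $r_\theta=q-g_\theta$. A *weight* is a function $w=\beta h'$, that is, one with $0\le w\le1$ and $\int w=\beta$. For measurable $b$ define
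$$L(b)=\frac1\beta\min_w\int b^2w,\qquad \Lambda(b)=\big\{\lambda\ge0:\ |\{b^2<\lambda\}|\le\beta\le|\{b^2\le\lambda\}|\big\}.$$
Thus $L(b)$ is the average over $(0,\beta)$ of the quantile function of $b^2$. For finite $b$, $\Lambda(b)$ is the compact interval of $\beta$-quantiles of $b^2$. The quantile representation of $\mathcal W_2$ gives
$$\tau(P)=\min_{\theta\in\Theta}V(P,\theta),\qquad V(P,\theta):=L(r_\theta),$$
which is finite for every $P$.

Let $\Theta^*$ be the set of minimizers, and put
$$\Lambda_\theta=\Lambda(r_\theta),\qquad \mathcal K=\{(\theta,\lambda):\theta\in\Theta^*,\ \lambda\in\Lambda_\theta\}.$$
By Lemma A.1, $\Theta^*$ and $\mathcal K$ are nonempty and compact. By Lemma A.2, for $\theta\in\Theta^*$ the *retained residual*
$$s_\theta=r_\theta w,\qquad w\text{ an optimal weight for }r_\theta,$$
does not depend on the choice of $w$. The same lemma shows that (U) forces $\Theta^*$ to be a single point, and that the converse holds when $\tau(P)>0$.

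If the support of $P$ is an interval, then $r_\theta$ is continuous. The support of the law of $r_\theta^2$ then has no gaps, so $\Lambda_\theta$ is a single point. In this case we drop $\lambda$ from the notation below.

### 2.2 Limit laws.

For $(\theta,\lambda)\in\mathcal K$ and a Brownian bridge $B$, set
$$\ell_{\theta,\lambda}(t)=\frac1\beta\Big(r_\theta^2(t)\wedge\lambda+2\sigma\int_{1/2}^ts_\theta\,dz\Big),\qquad M(\theta,\lambda)=-\int B\,d\ell_{\theta,\lambda}.\tag{1}$$
We show in the Appendix that $M$ is a well defined, continuous, centered Gaussian process on $\mathcal K$. Its covariances are those of the functions $\ell_{\theta,\lambda}$.

Let $\hat S_n^2$ be the variance of the function $\ell$ in (1), computed with $P_n$ in place of $P$ at a measurably chosen empirical optimal pair $(\theta,\lambda)$.

**Theorem 2.1** *Let $0<\alpha<1$ and let $P$ be any probability on $\mathbb R$.*

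*(a) We have*
$$\sqrt n\,(T_n-\tau(P))\underset{w}{\to}Z:=\min_{\theta\in\Theta^*}\ \max_{\lambda\in\Lambda_\theta}M(\theta,\lambda).$$

*(b) Suppose that the support of $P$ is an interval and that (U) holds, with $\Theta^*=\{\theta_0\}$. Then $Z\sim N(0,\sigma_\alpha^2)$ with $\sigma_\alpha^2=\operatorname{Var}(\ell_{\theta_0})$, and $\hat S_n^2\to\sigma_\alpha^2$ a.s. If the $n$-th sample is drawn instead from $P^{(n)}$, where $P^{(n)}\to P$ weakly, then*
$$\sqrt n\,(T_n-\tau(P^{(n)}))\underset{w}{\to}N(0,\sigma_\alpha^2).$$

*(c) Suppose that the support of $P$ is an interval and that $\tau(P)>0$. Then $\operatorname{Var}(\ell_\theta)>0$ for every $\theta\in\Theta^*$, and $Z$ is centered normal if and only if (U) holds. If (U) fails, then $EZ<0$.*

Part (b) contains the central limit theorem of Alvarez-Esteban et al. (2010). Their condition $\sup F(1-F)|f'|/f^2<\infty$ bounds $(1/f)'$ locally on $\{0<F<1\}$, so $f$ cannot vanish there and the support is an interval. Formula (A.6) below shows that $\ell_{\theta_0}$ is then twice their function $l$, up to an additive constant, so the variances agree. Our variance estimator differs from theirs because it is based on the truncated expression (1). No rate or regularity is required of $P^{(n)}$ in (b). Taking $P^{(n)}=P_n$ therefore shows that the ordinary bootstrap is consistent in that setting.

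The maximum over $\lambda$ in (a) is caused by gaps in the support, much as in Stigler's (1973) theorem on the trimmed mean.

We turn to the case of zero distance. Put $E_\theta=\{t:q(t)=g_\theta(t)\}$. Then $\tau(P)=0$ if and only if $|E_\theta|\ge\beta$ for some $\theta\in\Theta$, and in that case $\Theta^*$ consists of these $\theta$. It is finite, since two different sets $E_\theta$ share at most one point.

**Theorem 2.2** *Let $0<\alpha<1$. Suppose that $\tau(P)=0$ and that $|E_\theta|>1-\alpha$ for every $\theta\in\Theta^*$. Then*
$$nT_n\underset{w}{\to}J:=\min_{\theta=(\mu,\sigma)\in\Theta^*}\ \frac{\sigma^2}{\beta}\ \inf_{v\in\mathbb R^2}\ \inf_{A\subset E_\theta,\ |A|=\beta}\int_A(Bz'-g_v)^2.$$
*The variable $J$ is a.s. finite. It is a.s. positive unless $P$ has an atom of mass greater than $1-\alpha$.*

Nothing is assumed about $q$ outside the sets $E_\theta$. For $\alpha\le1/2$ the hypothesis simply says that $|E_\theta|>1-\alpha$ for some $\theta$. The boundary case $|E_\theta|=1-\alpha$ is covered by Theorem 2.1(a), whose limit can then be nondegenerate (Example 2). When that limit vanishes in the boundary case, we do not determine the exact rate.

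### 2.3 Confidence bounds, tests, resampling.

Approximate normality is established by rejecting the null hypothesis in
$$H_0:\tau(P)\ge\Delta_0^2\quad\text{vs.}\quad\tau(P)<\Delta_0^2.\tag{2}$$
This amounts to finding an upper confidence bound for $\tau(P)$ that lies below $\Delta_0^2$. Fix $\gamma\in(0,1/2)$. The normal approximation suggests the bound
$$T_n+\Phi^{-1}(1-\gamma)\,\hat S_n/\sqrt n,\tag{3}$$
but its coverage can be too small even in the limit (Example 1).

We use instead the worst quantile over a confidence band. This device goes back to Berger and Boos (1994), and Romano and Wolf (2000) used it for the mean of a bounded variable. For any law $Q$, let $c_n(Q,\gamma)$ be the $(1-\gamma)$-quantile of $\sqrt n(\tau(Q)-T_n)$ when the sample comes from $Q$. With $\delta_n=\gamma/(2n)$, put
$$\mathcal F_n=\Big\{Q:\ \sup_x|Q(-\infty,x]-F_n(x)|\le\sqrt{\tfrac{\log(2/\delta_n)}{2n}}\Big\},\qquad \hat c_n=\sup_{Q\in\mathcal F_n}c_n(Q,\gamma-\delta_n).$$
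This supremum is universally measurable, since its strict upper level sets are projections of Borel sets. It may be infinite for small $n$.

We do not offer an algorithm for $\hat c_n$. A substitute that requires only optimization over $(\mu,\sigma)$ is obtained by resampling over the near-minimizers, in the manner of Fang and Santos (2019). Let
$$\Theta_n=\{\theta\in\Theta:V(P_n,\theta)\le(1+n^{-1/4})T_n\}.$$
Let $P_n^*$ be the empirical measure of a bootstrap sample of size $n$, and let $c_n^*$ be the conditional $(1-\gamma)$-quantile of
$$\max_{\theta\in\Theta_n}\sqrt n\,\big(V(P_n,\theta)-V(P_n^*,\theta)\big).$$

**Theorem 2.3** *Let $0<\alpha<1$ and $0<\gamma<1/2$.*

*(a) For every $P$ and every $n$,*
$$\Pr\big(\tau(P)\le T_n+\hat c_n/\sqrt n\big)\ge1-\gamma.$$
*Moreover, $\limsup_n|\hat c_n|<\infty$ a.s. for every $P$.*

*(b) Suppose that the support of $P$ is an interval and that $\tau(P)>0$. Then $\hat c_n$ and $c_n^*$ converge in probability to the $(1-\gamma)$-quantile of $-Z$. The coverage probabilities of $T_n+\hat c_n/\sqrt n$ and $T_n+c_n^*/\sqrt n$ tend to $1-\gamma$. If (U) also holds, both bounds differ from (3) by $o_P(n^{-1/2})$.*

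The coverage inequality in (a) is a generic property of the construction. The substance of the theorem is that the bound remains sharp, although $\mathcal F_n$ contains laws with atoms, gaps and arbitrarily heavy tails. The finite sample guarantee is claimed for $\hat c_n$ only. All our results concern $\tau$ itself, and we do not consider its scale-standardized version.

## 3 Examples

### 3.1 Example 1, a normal mixture.

Take $\alpha=1/2$ and $P=\frac12N(-1,\varepsilon^2)+\frac12N(1,\varepsilon^2)$. For $\varepsilon=0$ the minimizers are $(\pm1,0)$. By Lemma A.1, for small $\varepsilon>0$ every minimizer $(\mu,\sigma)$ has $\mu\ne0$. By symmetry $(-\mu,\sigma)$ is another minimizer, so (U) fails. Also $\tau(P)>0$, because $q$ and $z$ are real analytic and $P$ is not normal. Hence $EZ<0$.

Choose $\theta\in\Theta^*$ for which $\operatorname{Var}(\ell_\theta)=\bar\sigma^2$ is largest, and let $\theta'$ be its reflection, which has the same variance. The proof of Theorem 2.1 shows that $\limsup\hat S_n\le\bar\sigma$ a.s. and that $M(\theta)$ and $M(\theta')$ are not a.s. equal. The lower limit of the error probability of (3) is therefore at least
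$$\Pr\big(\max(-M(\theta),-M(\theta'))>\bar\sigma\,\Phi^{-1}(1-\gamma)\big)>\gamma.$$
Both bounds in Theorem 2.3 have limiting error $\gamma$.

### 3.2 Example 2, a gap in the support.

Let $\alpha<1/2$ and let $P$ have masses $\beta$ at $0$ and $\alpha$ at $1$. Then $\tau(P)=0$, $\Theta^*=\{(0,0)\}$ and (U) holds. However, $\Lambda_{(0,0)}=[0,1]$ and $M((0,0),\lambda)=-\lambda B(\beta)/\beta$. Thus $\sqrt n\,T_n$ converges to the positive part of a $N(0,\alpha/\beta)$ variable. So neither the support condition in Theorem 2.1(b) nor the strict inequality in Theorem 2.2 can simply be omitted.

### 3.3 Example 3, normal data.

If $P=N(\mu,\sigma^2)$, Theorem 2.2 applies with $E_\theta=(0,1)$. The fitted scale $\sigma_n$ is consistent by Lemma A.1, so
$$\frac{nT_n}{\sigma_n^2}\underset{w}{\to}\frac1\beta\inf_{v\in\mathbb R^2}\inf_{|A|=\beta}\int_A(Bz'-g_v)^2.$$
This is the null law of an impartially trimmed statistic of Shapiro–Wilk type. The untrimmed statistic requires divergent centering constants (del Barrio et al., 1999), whereas none is needed here.

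## A Appendix

For finite $b$, any weight $w$ and any $\lambda\ge0$,
$$\int b^2w-\Big(\int b^2\wedge\lambda-\alpha\lambda\Big)=\int(b^2-\lambda)_+w+\int(\lambda-b^2)_+(1-w).$$
Consequently
$$\beta L(b)=\max_{\lambda\ge0}\Big(\int b^2\wedge\lambda-\alpha\lambda\Big),\tag{A.1}$$
and the maximum is attained on $\Lambda(b)$. For each $\lambda\in\Lambda(b)$, the optimal weights are exactly the weights with
$$I_{\{b^2<\lambda\}}\le w\le I_{\{b^2\le\lambda\}}\quad\text{a.e.}\tag{A.2}$$

**Lemma A.1** *(a) Let $|b_n|\to|b|$ in measure, as functions with values in $[0,\infty]$. If $b$ is finite on a set of measure greater than $\beta$, or is infinite a.e., then $L(b_n)\to L(b)$. If $b_n$ and $b$ are finite, any sequence $\lambda_n\in\Lambda(b_n)$ is bounded and has its limit points in $\Lambda(b)$.*

*(b) The sets $\Theta^*$ and $\mathcal K$ are nonempty and compact. If $P^{(n)}\to P$ weakly, then $\tau(P^{(n)})\to\tau(P)$, and any sequence $\theta_n\in\Theta$ with $V(P^{(n)},\theta_n)\to\tau(P)$ is bounded and has its limit points in $\Theta^*$.*

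**Proof.** The quantile functions of $b_n^2$ converge to that of $b^2$ at its continuity points. In the first case of (a) the limit is finite at a continuity point larger than $\beta$, so bounded convergence applies on $(0,\beta)$. In the second case we use Fatou's lemma. The assertion on $\lambda_n$ follows from tightness and the portmanteau theorem.

For (b), the quantile functions $q_n$ of $P^{(n)}$ converge a.e. to $q$. By (a), $V(P^{(n)},\theta_n)\to V(P,\theta)$ whenever $\theta_n\to\theta$. If $\|\theta_n\|\to\infty$, pass to a subsequence along which $\theta_n/\|\theta_n\|\to v$. Since $g_v\ne0$ a.e., we get $|q_n-g_{\theta_n}|\to\infty$ a.e., and so $V(P^{(n)},\theta_n)\to\infty$. All the claims follow from these two facts and (a). ■

The next lemma is where minimization over location and scale is used.

**Lemma A.2** *Let $\theta\in\Theta^*$, $r=r_\theta$, and let $w$ be an optimal weight for $r$.*

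*(a) $\int rw=\int rzw=0$. Hence $\int r_{\theta+v}^2w=\beta\tau(P)+\int g_v^2w$ for all $v\in\mathbb R^2$.*

*(b) If $0<\lambda\in\Lambda_\theta$, one of the sets $\{r^2<\lambda\}$, $\{r^2\le\lambda\}$ has measure $\beta$, and $w$ is a.e. its indicator. In all cases $s_\theta=rw$ is independent of $w$.*

*(c) If $b_n\to r$ in measure and $w_n$ is optimal for $b_n$, then the functions $b_nw_n$ are uniformly bounded and converge in measure to $s_\theta$.*

*(d) If $\lambda$ is an interior point of $\Lambda_\theta$, then $\int r_{\theta'}^2\wedge\lambda-\alpha\lambda\ge\beta\tau(P)$ for all $\theta'$ near $\theta$.*

*(e) Condition (U) implies that $\Theta^*$ is a single point. The converse holds if $\tau(P)>0$.*

**Proof.** (a) By (A.2), $r$ is bounded on $\{w>0\}$. So $\theta'\mapsto\int r_{\theta'}^2w$ is a finite, strictly convex quadratic on $\mathbb R^2$. Its minimizer is a weighted least squares fit of $q$ on $z$. The slope is nonnegative because both functions are nondecreasing, so the minimizer lies in $\Theta$. On $\Theta$ the quadratic is at least $\beta\tau(P)$, with equality at $\theta$. Thus the minimizer is $\theta$, and (a) states the normal equations.

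(b) Suppose that neither set has measure $\beta$. Then $E=\{r^2=\lambda\}$ has positive measure, and $w_0=I_{\{r^2<\lambda\}}+pI_E$ is optimal for some $0<p<1$. Let $\psi$ be bounded, vanish off $E$ and satisfy $\int\psi=0$. Then $w_0+\varepsilon\psi$ is also optimal for small $\varepsilon$, and (a) gives $\int r\psi=\int rz\psi=0$. Hence $r$ and $rz$ are a.e. constant on $E$. As $r\ne0$ on $E$, so is $z$, which is impossible. The form of $w$ now follows from (A.2). In the remaining case $\Lambda_\theta=\{0\}$, we have $rw=0$.

(c) Take $\lambda_n\in\Lambda(b_n)$, so that $|b_nw_n|\le\sqrt{\lambda_n}$. Passing to subsequences, we may assume that $b_n\to r$ a.e. and $\lambda_n\to\lambda\in\Lambda_\theta$. If $\lambda=0$, then $b_nw_n\to0=s_\theta$. If $\lambda>0$, then $w_n\to1$ a.e. on $\{r^2<\lambda\}$ and $w_n\to0$ a.e. on $\{r^2>\lambda\}$. By (b) and the constraint $\int w_n=\beta$, this forces $w_n\to w$ in $L_1$.

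(d) Write $\Lambda_\theta=[k_-^2,k_+^2]$ and $\lambda=k^2$, with $0\le k_-<k<k_+$. Put $\eta=\min(k-k_-,k_+-k)$. Up to null sets, $w$ is the indicator of $\{|r|\le k_-\}$, and $|r|\ge k_+$ off this set. Where $|g_v|\le\eta$ we therefore have
$$r_{\theta+v}^2\wedge\lambda=r_{\theta+v}^2w+\lambda(1-w).$$
Where $|g_v|>\eta$, the left side is nonnegative and the right side is at most $(k+|g_v|)^2\le Cg_v^4$, with $C=C(k,\eta)$. Integrating and using (a),
$$\int r_{\theta+v}^2\wedge\lambda-\alpha\lambda\ \ge\ \beta\tau(P)+\int g_v^2w-C\int g_v^4.$$
The first integral on the right is a positive definite quadratic form in $v$, and the second is $O(\|v\|^4)$.

(e) A function $h$ is a minimizer in (U) if and only if $\beta h'$ is an optimal weight for some $\theta\in\Theta^*$. By (a), $h$ determines $\theta$. If $\tau(P)>0$, then $0\notin\Lambda_\theta$, and $\theta$ determines $h$ by (b). ■

We now fix a representation of the samples. Let $G_n$ be the empirical distribution function of $n$ independent uniform variables, and put
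$$u_n=G_n^{-1},\qquad B_n(t)=\sqrt n(G_n(t)-t),\qquad\omega(t)=(t(1-t))^{1/4},\qquad\|\varphi\|_\omega=\sup|\varphi|/\omega.$$
The uniform samples and a Brownian bridge $B$ can be defined on one probability space so that
$$\|B_n-B\|_\omega\to0\tag{A.3}$$
in probability (Pyke and Shorack, 1968; Shorack and Wellner, 1986, Section 3.7). Also, $B/\omega$ a.s. tends to zero at $0$ and $1$.

To prove a statement about limits of distributions, it suffices to prove it along a further subsequence of any given subsequence. We may therefore assume that (A.3) holds a.s. We argue for a fixed outcome with these properties and with no ties in the uniform samples. The next three results hold equally along any subsequence.

**Lemma A.3** *The functions $e_n=\sqrt n(z\circ u_n-z)$ converge to $-Bz'$ pointwise and in $L_1$, and $n^{-1/2}\int e_n^2\to0$.*

**Proof.** Since $|G_n(u_n(t))-t|\le1/n$,
$$\sqrt n(u_n(t)-t)=-B_n(u_n(t))+O(n^{-1/2})\to-B(t).$$
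Let $\varphi$ be $z$ or $z|z|$. Both are increasing and $C^1$, with $\int\omega\,d\varphi<\infty$. Then $\sqrt n(\varphi\circ u_n-\varphi)\to-B\varphi'$ pointwise. By Fubini's theorem and (A.3),
$$\int\sqrt n\,|\varphi\circ u_n-\varphi|=\int|B_n|\,d\varphi\to\int|B|\,d\varphi.$$
Scheffé's lemma gives convergence in $L_1$ for both choices of $\varphi$. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ now shows that $n^{-1/2}e_n^2$ is uniformly integrable. It tends to zero pointwise, which proves the last claim. ■

**Lemma A.4** *Let $q$ be any quantile function, $\theta\in\Theta$, $\lambda\ge0$ and $f=(q-g_\theta)^2\wedge\lambda$. For an absolute constant $C$,*
$$\int\omega\,|df|\le C\sqrt\lambda\,(\sqrt\lambda+\sigma),\qquad\sqrt n\Big(\int f\circ u_n-\int f\Big)=-\int B_n\,df.$$
*If $f_n$ is defined in the same way from $q_n\to q$ a.e., $\theta_n\to\theta$ and $\lambda_n\to\lambda$, then $\int B\,df_n$ and $\int B_n\,df_n$ both converge to $\int B\,df$.*

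**Proof.** Put $k=\sqrt\lambda$ and $\bar r=\max(-k,\min(q-g_\theta,k))$. Truncation is nondecreasing and 1-Lipschitz, so $\bar r+\sigma z$ is nondecreasing. Hence, as measures,
$$|d\bar r|\le d\bar r+2\sigma\,dz,\qquad|df|\le2k\,|d\bar r|.$$
Integration by parts bounds $\int\omega\,d\bar r$ over any compact subinterval by $k(2+\int|\omega'|)$. This proves the first assertion.

For the second, $f$ is left-continuous, so
$$f(u)-f(1/2)=\int(I_{\{t<u\}}-I_{\{t<1/2\}})\,df(t).$$
Integrate this against $dG_n(u)-du$. The bound just proved justifies Fubini's theorem.

Finally, for $\varphi\in C^1$ with compact support in $(0,1)$, bounded convergence gives $\int\varphi\,df_n=-\int f_n\varphi'\to\int\varphi\,df$. Such functions approximate $B$ in $\|\cdot\|_\omega$, and $\sup_n\int\omega\,|df_n|<\infty$. Thus $\int B\,df_n\to\int B\,df$, and (A.3) allows us to replace $B$ by $B_n$ on the left. ■

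It follows that $M$ in (1) is well defined, with $\sup_{\mathcal K}|M|\le C_P\|B\|_\omega$. It is continuous on $\mathcal K$ by Lemmas A.2(c) and A.4. For $U$ uniform,
$$\ell(U)-E\ell(U)=-\int(I_{\{U\le t\}}-t)\,d\ell(t).$$
The integrand has the covariance of $B$, which identifies the covariance of $M$.

Let $P^{(n)}\to P$ weakly, with quantile functions $q_n$. Let $\hat P^{(n)}$ have quantile function $q_n\circ u_n$. It is the empirical measure of a sample of size $n$ from $P^{(n)}$. By monotonicity, $q_n\circ u_n\to q$ at every continuity point of $q$, so $\hat P^{(n)}\to P$ weakly. Put
$$D_n(\theta)=\sqrt n\,\big(V(\hat P^{(n)},\theta)-V(P^{(n)},\theta)\big).$$
For $\theta\in\Theta^*$, let $m_-(\theta)$ and $m_+(\theta)$ be the minimum and maximum of $M(\theta,\cdot)$ on $\Lambda_\theta$.

**Proposition A.5** *If $\theta_n=(\mu_n,\sigma_n)\in\Theta$ and $\theta_n\to\theta\in\Theta^*$, then*
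$$m_-(\theta)\le\liminf D_n(\theta_n)\le\limsup D_n(\theta_n)\le m_+(\theta).$$
*If in addition $P^{(n)}=P$ for all $n$, then*
$$\liminf\sqrt n\,\big(V(\hat P^{(n)},\theta_n)-\tau(P)\big)\ge m_+(\theta).$$

**Proof.** Define
$$\rho_n=q_n-g_{\theta_n},\qquad a_n=\rho_n\circ u_n,\qquad b_n=q_n\circ u_n-g_{\theta_n}=a_n+\sigma_ne_n/\sqrt n.$$
All three converge a.e. to $r_\theta$, and $D_n(\theta_n)=\sqrt n(L(b_n)-L(\rho_n))$.

We first compare $b_n$ with $a_n$. If $w_n$ and $\tilde w_n$ are optimal for $a_n$ and $b_n$ respectively, then
$$\int(b_n^2-a_n^2)\tilde w_n\le\beta\,(L(b_n)-L(a_n))\le\int(b_n^2-a_n^2)w_n.$$
Moreover,
$$\sqrt n(b_n^2-a_n^2)=2\sigma_nb_ne_n-\frac{\sigma_n^2e_n^2}{\sqrt n}=2\sigma_na_ne_n+\frac{\sigma_n^2e_n^2}{\sqrt n}.$$
Use the first expression in the lower bound and the second in the upper bound. Lemmas A.2(c) and A.3 give
$$\beta\sqrt n\,(L(b_n)-L(a_n))\to-2\sigma\int Bs_\theta\,dz.\tag{A.4}$$

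Next we compare $a_n$ with $\rho_n$. Put
$$N_n(\lambda)=\sqrt n\Big(\int a_n^2\wedge\lambda-\int\rho_n^2\wedge\lambda\Big).$$
By Lemma A.4, $N_n(\lambda_n)\to-\int B\,d(r_\theta^2\wedge\lambda)$ whenever $\lambda_n\to\lambda$. For $\lambda_n\in\Lambda(\rho_n)$ and $\tilde\lambda_n\in\Lambda(a_n)$, (A.1) yields
$$N_n(\lambda_n)\le\beta\sqrt n\,(L(a_n)-L(\rho_n))\le N_n(\tilde\lambda_n).$$
Both sequences of thresholds are bounded and have their limit points in $\Lambda_\theta$. Adding (A.4) proves the first assertion.

Now let $P^{(n)}=P$. If $\Lambda_\theta$ is a single point, the second assertion follows from the first, since $V(P,\theta_n)\ge\tau(P)$. Otherwise take $\lambda$ interior to $\Lambda_\theta$. By (A.1) and Lemma A.2(d), for large $n$,
$$\beta L(a_n)\ge\int\rho_n^2\wedge\lambda-\alpha\lambda+\frac{N_n(\lambda)}{\sqrt n}\ge\beta\tau(P)+\frac{N_n(\lambda)}{\sqrt n}.$$
Together with (A.4), this bounds the lower limit below by $M(\theta,\lambda)$. By continuity, the supremum over interior points $\lambda$ is $m_+(\theta)$. ■

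**Proof of Theorem 2.1.** Put $R_n=\sqrt n(\tau(\hat P^{(n)})-\tau(P^{(n)}))$. Let $\hat\theta_n$ and $\theta_n$ minimize $V(\hat P^{(n)},\cdot)$ and $V(P^{(n)},\cdot)$. By Lemma A.1, both sequences are bounded and have their limit points in $\Theta^*$.

(a) Take $P^{(n)}=P$. For every $\theta\in\Theta^*$ we have $R_n\le D_n(\theta)$, so $\limsup R_n\le\inf_{\Theta^*}m_+$. Choose a subsequence that realizes $\liminf R_n$ and along which $\hat\theta_n\to\theta\in\Theta^*$. The second part of Proposition A.5 gives $\liminf R_n\ge m_+(\theta)$. Hence the infimum is attained and $R_n\to Z$.

(b) For a general sequence $P^{(n)}\to P$, optimality gives $D_n(\hat\theta_n)\le R_n\le D_n(\theta_n)$. Therefore, for every $P$,
$$\min_{\mathcal K}M\le\liminf R_n\le\limsup R_n\le\max_{\mathcal K}M.\tag{A.5}$$
Under the hypotheses of (b), $\mathcal K$ is a single point, and the distributional claims follow.

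As for $\hat S_n^2$, we have $P_n\to P$ weakly a.s. The empirical optimal pairs are then bounded and have their limit points in $\mathcal K$. Along a subsequence converging to $(\theta,\lambda)$, Lemma A.2(c) shows that the empirical versions of $\ell$ converge a.e. to $\ell_{\theta,\lambda}$. They are dominated by a multiple of $1+|z|$, so their variances converge too. Thus, for every $P$, the limit points of $\hat S_n^2$ are among the numbers $\operatorname{Var}(\ell_{\theta,\lambda})$, $(\theta,\lambda)\in\mathcal K$. This proves (b).

(c) Since the support is an interval, $r_\theta$ is continuous and locally of bounded variation. For such a function $r$, the measure $|dr|$ gives no mass to any level set, and $d(\psi\circ r)=\psi'(r)\,dr$ for every Lipschitz, piecewise $C^1$ function $\psi$ (Ambrosio et al., 2000, Proposition 3.92 and Theorem 3.99). Use the pointwise version of $s_\theta$ given by an indicator in Lemma A.2(b), or $s_\theta=0$ if $\lambda=0$. We obtain $d(r_\theta^2\wedge\lambda)=2s_\theta(dq-\sigma\,dz)$, that is,
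$$d\ell_\theta=\frac2\beta\,s_\theta\,dq.\tag{A.6}$$

Now let $\tau(P)>0$, and suppose that $s_\theta=0$ $dq$-a.e. With $k=\sqrt\lambda$ and $\bar r$ as in Lemma A.4,
$$d\bar r=I_{\{0<|r_\theta|<k\}}\,dr_\theta=-\sigma I_{\{0<|r_\theta|<k\}}\,dz,$$
so $\bar r$ is nonincreasing. It equals $r_\theta$ on $\{w>0\}$, where $w$ is the optimal weight. Lemma A.2(a) then gives
$$\iint(\bar r(t)-\bar r(u))(z(t)-z(u))\,w(t)w(u)\,dt\,du=0.$$
The integrand is nonpositive, so $r_\theta$ is a.e. constant on $\{w>0\}$. The constant is zero because $\int r_\theta w=0$. This contradicts $\tau(P)>0$. Hence $\{s_\theta\ne0\}$ has positive $dq$-measure, and $\operatorname{Var}(\ell_\theta)>0$.

If (U) fails, Lemma A.2(e) provides distinct $\theta,\theta'\in\Theta^*$. On $\{s_\theta\ne0\}$, the equality $s_\theta=s_{\theta'}$ implies $g_\theta=g_{\theta'}$, which holds at one point at most. Since $dq$ has no atoms, (A.6) shows that $\ell_\theta-\ell_{\theta'}$ is not constant. So $M(\theta)-M(\theta')$ has positive variance, and
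$$EZ\le E\min(M(\theta),M(\theta'))=-\tfrac12E|M(\theta)-M(\theta')|<0.$$
Together with (b), this proves (c). ■

**Proof of Theorem 2.2.** If some $\theta\in\Theta^*$ has $\sigma=0$, then $P$ has an atom of mass greater than $\beta$. In that case $J=0$, and $T_n=0$ with probability tending to one. Assume from now on that $\sigma>0$ throughout $\Theta^*$, and represent $F_n^{-1}$ as $q\circ u_n$.

By the law of large numbers and a further passage to subsequences, we may assume that $\int I_{E_\theta}\circ u_n\to|E_\theta|$ for each of the finitely many $\theta\in\Theta^*$. At a continuity point $t\notin E_\theta$ of $q$ we have $r_\theta(u_n(t))\to r_\theta(t)\ne0$. Hence $I_{E_\theta}\circ u_n\to0$ a.e. off $E_\theta$, and consequently $I_{E_\theta}\circ u_n\to1$ in measure on $E_\theta$.

Let $\theta_n=\theta+v_n/\sqrt n\to\theta\in\Theta^*$. Then $nV(P_n,\theta_n)=L(y_n)$, where
$$y_n=\sqrt n\,(q\circ u_n-g_{\theta_n})=\sqrt n\,r_\theta\circ u_n+\sigma e_n-g_{v_n}.$$
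Off $E_\theta$, the first expression shows that $|y_n|\to\infty$ a.e. On $E_\theta$, the term $\sqrt n\,r_\theta\circ u_n$ vanishes outside a set whose measure tends to zero. If $v_n\to v$, Lemmas A.1(a) and A.3 and the inequality $|E_\theta|>\beta$ give
$$L(y_n)\to J_\theta(v):=\frac1\beta\min_{A\subset E_\theta,\,|A|=\beta}\int_A(\sigma Bz'+g_v)^2<\infty.$$
If $\|v_n\|\to\infty$, then $|y_n|\to\infty$ in measure on $(0,1)$, and $L(y_n)\to\infty$.

Constant sequences $v_n$ are admissible because $\sigma>0$. They show that $\limsup nT_n\le\inf_{\theta,v}J_\theta(v)$. For the reverse inequality, take a subsequence that realizes $\liminf nT_n$ and along which the empirical minimizers converge to some $\theta\in\Theta^*$. The corresponding $v_n$ are bounded, by the upper bound just proved. Along a further subsequence they converge to some $v$, and $nT_n\to J_\theta(v)$. So the infimum is attained and is the limit of $nT_n$. Replacing $v$ by $-\sigma v$ identifies it with $J$.

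If $J=0$, then $Bz'=g_v$ on a set of measure $\beta$, for some $v$. The three points $(z(t_i),B(t_i)z'(t_i))$ are then collinear for a set of triples $(t_1,t_2,t_3)$ of positive measure. For fixed distinct $t_i$ this event has probability zero. By Fubini's theorem, $\Pr(J=0)=0$. ■

**Proof of Theorem 2.3.** (a) Massart's (1990) inequality, $\Pr(\sup|F_n-F|>\varepsilon)\le2e^{-2n\varepsilon^2}$, gives $\Pr(P\notin\mathcal F_n)\le\delta_n$. When $P\in\mathcal F_n$ we have $\hat c_n\ge c_n(P,\gamma-\delta_n)$. The error probability is therefore at most $\delta_n+(\gamma-\delta_n)$.

Fix a sample sequence with $\sup|F_n-F|\to0$. Every choice of $P^{(n)}\in\mathcal F_n$ converges weakly to $P$. By (A.5) the corresponding variables $R_n$ are tight, so $c_n(P^{(n)},\gamma-\delta_n)$ is bounded. The choice was arbitrary, and hence $\limsup|\hat c_n|<\infty$.

(b) Here $-Z=\max_{\mathcal K}(-M)$. This is a continuous function of $B$ in the separable space of continuous $\varphi$ with $\varphi/\omega\to0$ at the endpoints, normed by $\|\cdot\|_\omega$. The support of $B$ in that space is a linear subspace. So the support of $-Z$ is an interval containing $0$, and it is unbounded above by Theorem 2.1(c). The supremum of a bounded separable Gaussian process has no atom except possibly at the left end of its support (Tsirelson, 1975). Thus the distribution function of $-Z$ is continuous and strictly increasing on $(0,\infty)$. Its $(1-\gamma)$-quantile $c$ lies in this range, because $\gamma<1/2$ and $-Z$ dominates a nondegenerate centered normal variable.

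For any $P^{(n)}\to P$ and $x>c$, (A.5) and Fatou's lemma give
$$\limsup\Pr(-R_n>x)\le\Pr(-Z\ge x)<\gamma.$$
Arguing as in (a), we get $\limsup\hat c_n\le c$ a.s. On the other hand, $\hat c_n\ge c_n(P,\gamma-\delta_n)$ with probability at least $1-\delta_n$, and $c_n(P,\gamma-\delta_n)\to c$ by Theorem 2.1(a). So $\hat c_n\to c$ in probability.

For the bootstrap, Proposition A.5 and compactness of $\Theta^*$ give
$$\sup_{\theta\in\Theta^*}|V(P_n,\theta)-\tau(P)|=O_P(n^{-1/2}).$$
Also $T_n=\tau(P)+O_P(n^{-1/2})$ and $\tau(P)>0$. Hence $\Theta^*\subset\Theta_n$ with probability tending to one. Any subsequence therefore has a further subsequence along which, a.s., this inclusion holds eventually and $P_n\to P$ weakly.

Fix such a sample sequence. By Lemma A.1, any points $\theta_n\in\Theta_n$ are bounded and accumulate only in $\Theta^*$. Apply Proposition A.5 with $P^{(n)}=P_n$, so that $\hat P^{(n)}$ has the conditional law of $P_n^*$. Since $m_-=m_+=M$, we obtain $\min_{\Theta_n}D_n\to Z$. Thus $c_n^*\to c$ along the subsequence, and so $c_n^*\to c$ in probability.

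The coverage statements follow from Theorem 2.1(a), Slutsky's lemma and continuity of the law of $-Z$ at $c$. Under (U) we have $c=\sigma_\alpha\Phi^{-1}(1-\gamma)$ and $\hat S_n\to\sigma_\alpha$, which gives the last assertion. ■
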